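\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\zz}{\mathbf z}
\newcommand{\ZZ}{\mathbf Z}
\newcommand{\TT}{\mathbf T}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
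\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Stochastic inertial forward-backward splitting beyond summable variance:
monotone diffusions on the solution set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the stochastic inertial forward-backward algorithm when the variances of its errors are
small but not summable. On the clock given by the accumulated variance, the iterates converge in law,
along subsequences, to a diffusion on the solution set. The noise induces a drift which is maximally
monotone, up to a multiple of the identity for state-dependent noise, and which satisfies a sharp
barrier inequality. No smoothness, error bound or strict complementarity is assumed. Conversely, a
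single problem produces every maximally monotone drift that satisfies the inequality with a smaller
constant. For bounded solution sets and nondegenerate noise we deduce a dichotomy: either the variances
are summable and the iterates converge, or almost surely every solution is a cluster point.
For polyhedral problems the limit is a normally reflected diffusion. In particular, under isotropic
noise, two classes of primal-dual methods converge in law to the uniform distribution on the set of minimizers.
\end{abstract}

\section{Introduction}
Forward-backward splitting is the basic method for finding a zero of $A+B$, where $A$ is maximally
monotone and $B$ is cocoercive \cite{BC}. With a suitable preconditioner it contains many primal-dual
methods for systems of composite inclusions \cite{CCPV,Condat,Vu}, and it admits inertial variants
\cite{AA,LP}. When $B$ is observed with random errors, almost sure convergence holds if their standard
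deviations are summable \cite{CP}. Rosasco, Villa, and V\~u \cite{RVV} treated the inertial and
preconditioned method, and showed that for unbiased errors it is enough to sum the variances.

This hypothesis fails for common schedules. With constant steps it requires batch sizes $b_n$ such that
$\sum 1/b_n<+\infty$, which excludes $b_n=n$. With one sample per iteration, its analogue
$\sum\gamma_n^2<+\infty$ excludes the steps $\gamma_n=1/\sqrt n$. The noise can then keep moving the
iterates among the solutions, and one would like to know how they move and which solutions they select.

For smooth dynamics this question is answered by Katzenberger's theorem \cite{Katz}, which is the basis
of the analysis of the implicit bias of stochastic gradient methods in \cite{LWA,SSP,WMW}. That theory
applies It\^o's formula to the limit map of the noiseless flow. It needs this map to be twice
differentiable near a manifold of nondegenerate equilibria, and it stops when the process leaves a
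compact part of the manifold. Splitting methods do not fit this framework. Their iteration maps are
only Lipschitz, convergence to the solution set may be arbitrarily slow, and that set is a convex set
whose boundary and corners the iterates do reach. We show that monotonicity can replace all the
smoothness assumptions. We work with the inclusion studied in \cite{RVV}.

\begin{problem}\label{prob}
Let $\HH$ be a separable real Hilbert space, let $U$ be a bounded, self-adjoint, strongly positive
operator on $\HH$, and let $\beta>0$. Let $A\colon\HH\to2^\HH$ be maximally monotone and let
$B\colon\HH\to\HH$ satisfy
\[
(\forall (x,y)\in\HH^2)\quad \scal{x-y}{Bx-By}\ge\beta\scal{Bx-By}{U(Bx-By)} .
\]
Find a point in $\PP=\zer(A+B)$, which is assumed to be nonempty.
\end{problem}

Suppose that $\PP$ is finite-dimensional and that $B$ is demiregular on $\PP$. Both conditions are
automatic when $\dim\HH<+\infty$. Our main result, Theorem~\ref{t:main}, states that in the limit of
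small noise, and along subsequences, the time-changed iterates solve
\begin{equation}\label{e:sde}
dX_t+M_t(X_t)\,dt\ni S(X_t)\,dW_t,\qquad X_t\in\PP .
\end{equation}
Here $S^2$ is the covariance of the noise along $\PP$, and $M_t$ accounts for both the drift induced by
the noise and the behavior at the boundary. For additive noise $M_t$ is maximally monotone and
\begin{equation}\label{e:barrier0}
(\forall (x,u)\in\gra M_t)(\forall p\in\PP)\quad 2\scal{u}{p-x}\le\theta,
\end{equation}
where, for the classical forward-backward method, $\theta$ is the variance of the noise orthogonal to
$\PP$. Theorem~\ref{t:conv} shows that nothing more can be said in general: there is one problem which
produces every maximally monotone drift satisfying \eqref{e:barrier0} with a given smaller constant.
Theorem~\ref{t:dich} then shows that, for nondegenerate vanishing noise, the summability condition of
\cite{RVV} is necessary for convergence on each individual problem whose solution set is bounded and
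not a singleton. Without it, the iterates approach every solution infinitely often.

Section~\ref{s:pre} contains the notation and three lemmas. Section~\ref{s:main} presents the algorithm,
the limit theorem, its converse and the dichotomy. In Section~\ref{s:app} we identify the limit for
polyhedral problems and apply the result to the two classes of primal-dual methods of \cite{RVV}.

\section{Notation and preliminary results}\label{s:pre}
We follow the notation of \cite{BC}. In particular $J_A=(\Id+A)^{-1}$, and $\Gamma_0(\HH)$ is the class of
proper lower semicontinuous convex functions. The operator $B$ is demiregular at $x$ if
$x_n\rightharpoonup x$ and $Bx_n\to Bx$ imply $x_n\to x$.

We make three normalizations. First, for the scalar product $\scal{\cdot}{U^{-1}\cdot}$, the operator
$UA$ is maximally monotone and $UB$ is $\beta$-cocoercive. We therefore take $U=\Id$ until
Example~\ref{ex}. Second, $B$ has a constant value $\bar b$ on $\PP$, because $p,q\in\PP$ implies
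$\scal{p-q}{Bp-Bq}\le0$. Replacing $(A,B)$ by $(A+\bar b,B-\bar b)$ does not change
$J_{\gamma A}(w-\gamma Bw-e)$ for any $w$ and $e$. Hence we may assume that $\PP=\zer A\cap\zer B$.
Third, the closed convex set $\PP$ will always be finite-dimensional, and we translate it so that
$0\in\ri\PP$. We denote by $E$ its span, by $\Pi$ the orthogonal projector onto $E$, by $N_\PP$ its
normal cone in $E$, and by $d_\PP$ the distance to $\PP$. For $q\in\ri\PP$, $\rho(q)$ is the largest
$r\le1$ such that the closed ball of $E$ with center $q$ and radius $r$ lies in $\PP$.

Throughout, $\lambda\in\left]0,1\right]$, $\alpha\ge0$ and $\bar\gamma>0$ are fixed. We assume that
$\mu=\lambda\alpha<1$ and that
\begin{equation}\label{e:par}
\bar\gamma<2\beta(1-\eta),\quad\text{where}\quad c=\frac{\lambda}{1-\mu},\quad
\eta=\frac{1+\mu}{1-\mu}\max\{c-1,0\}.
\end{equation}
If $\lambda(1+\alpha)\le1$, this reads $\bar\gamma<2\beta$. If $\lambda=1$, it is the condition
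$\bar\gamma(1-\alpha)^2<2\beta(1-3\alpha)$ of \cite{LP}. We also set
\[
\varrho_0=\frac{1}{c\,(1-\eta(1-\mu))}-1,
\]
which vanishes when $c=1$, in particular for the classical method $\alpha=0$, $\lambda=1$.

The first lemma turns one inertial step into a nonexpansive map on $\HH^2$.

\begin{lemma}\label{l:lift}
Let $\gamma',\gamma\in\left]0,\bar\gamma\right]$. For $\zz=(z,x)\in\HH^2$ set
\[
p=J_{\gamma'A}z,\quad a=z-p,\quad d=p-x,\quad w=x+\lambda(1+\alpha)d,\quad
\TT\zz=(w-\gamma Bw,\;x+\lambda d).
\]
Let $\varrho=\varrho_0$ if $c\ne1$, and let $\varrho>0$ be sufficiently small if $c=1$. Then $\varrho>0$, and
\[
|\zz|^2=\|y(\zz)\|^2+\varrho c^2\|z-x\|^2,\qquad y(\zz)=x+c(z-x),
\]
defines a Hilbert norm for which $\TT$ is nonexpansive. Moreover, $\TT(q,q)=(q,q)$ for $q\in\PP$,
\begin{equation}\label{e:y}
y(\zz)-y(\TT\zz)=c\,(a+\gamma Bw),
\end{equation}
and there is $\varepsilon_0>0$, independent of $\gamma$ and $\gamma'$, such that
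\begin{equation}\label{e:diss}
|\zz|^2-|\TT\zz|^2\ge\varepsilon_0\big(\|a\|^2+\|d\|^2+\gamma\|Bw\|^2\big)+2c\scal pa .
\end{equation}
\end{lemma}
\begin{proof}
The assertion on fixed points is clear. Set $b=\gamma Bw$ and $g=c(1+\varrho)$. Since $\lambda+c\mu=c$,
\[
y(\zz)=x+cd+ca,\qquad y(\TT\zz)=x+cd-cb,\qquad x+cd=p+(c-1)d=w+\mu(c-1)d .
\]
This gives \eqref{e:y}. The difference of the two components is $a+d$ for $\zz$ and $\mu d-b$ for
$\TT\zz$. Expanding the squares,
\begin{multline}\label{e:id}
c^{-1}\big(|\zz|^2-|\TT\zz|^2\big)=2\scal pa+2\scal wb+g\|a\|^2-g\|b\|^2\\
+(g-c)(1-\mu^2)\|d\|^2+2(g-1)\scal{d}{a+\mu b}.
\end{multline}
Fix $\vartheta$ with $1/(1-\eta)<\vartheta<2\beta/\bar\gamma$. By cocoercivity,
$2\scal wb\ge\vartheta\|b\|^2+(2\beta-\vartheta\bar\gamma)\gamma\|Bw\|^2$. The quadratic form
\[
g\|a\|^2+(\vartheta-g)\|b\|^2+(g-c)(1-\mu^2)\|d\|^2+2(g-1)\scal{d}{a+\mu b}
\]
is positive definite as soon as $0<g<\vartheta$ and
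\begin{equation}\label{e:schur}
(g-c)(1-\mu^2)>(g-1)^2\Big(\frac1g+\frac{\mu^2}{\vartheta-g}\Big).
\end{equation}
If $c<1$, then $g=1$ and these conditions hold. If $c=1$, they hold for $g-1>0$ small. If $c>1$, then
$\mu>0$ and $g=1/(1-\eta(1-\mu))$ lies strictly between $1$ and $1/(1-\eta)$. With $1/(1-\eta)$ in place
of $\vartheta$, both sides of \eqref{e:schur} equal $(g-1)(1-\mu)(\mu+\eta(1-\mu))>0$. Hence $g>c$, and
\eqref{e:schur} holds for our larger $\vartheta$. This proves $\varrho>0$ and \eqref{e:diss}.

Identity \eqref{e:id} uses only linear relations, so it also holds for the differences of the
quantities attached to two points of $\HH^2$. For these differences $\scal pa\ge0$ by monotonicity of
$A$, and the bound on $\scal wb$ holds by cocoercivity. Thus $\TT$ is nonexpansive.
\end{proof}

We identify $\HH$ isometrically with the diagonal of $(\HH^2,|\cdot|)$. Then $\PP\subset E\subset\HH^2$,
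and the orthogonal projection of $\zz$ onto $E$ is $\Pi\zz=\Pi y(\zz)$.

The next lemma is a form of the uniqueness of maximal monotone extensions.

\begin{lemma}\label{l:ext}
Let $Q$ be dense in $\ri\PP$, and let $m\colon Q\to E$ be monotone and bounded on $Q\cap C$ for each
compact $C\subset\ri\PP$. Set $Mx=\varnothing$ for $x\notin\PP$ and
\[
(\forall x\in\PP)\quad Mx=\{u\in E\mid(\forall q\in Q)\ \scal{u-m(q)}{x-q}\ge0\}.
\]
Then $M$ is maximally monotone on $E$ and $\ri\PP\subset\dom M\subset\PP$.
\end{lemma}
\begin{proof}
For $q\in\ri\PP\setminus Q$, let $m(q)$ be the limit of $m(q_k)$ along some sequence $q_k\to q$ in $Q$.
The extension is monotone, and the inequality defining $M$ remains valid for all $q\in\ri\PP$. In
particular $m(q)\in Mq$. Let $u\in Mx$, $u'\in Mx'$, $z=(x+x')/2$, and $q=(1-s)z\in\ri\PP$ with $0<s<1$.
Adding the two defining inequalities, and comparing $m(q)$ with $m(0)$, we get
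\[
\scal u{x-q}+\scal{u'}{x'-q}\ge2s\scal{m(q)}z\ge2s\scal{m(0)}z .
\]
Letting $s\to0$ gives $\scal{u-u'}{x-x'}\ge0$. By the Debrunner--Flor theorem \cite[Chapter~21]{BC},
the monotone operator $M$ has a maximally monotone extension with domain in $\PP$. By the definition
of $M$, this extension is contained in $M$.
\end{proof}

Let $(M_t)_{t\ge0}$ be operators on $E$ with domains in $\PP$, and let $S$ map $\PP$ into the linear
operators on $E$. A \emph{solution} of \eqref{e:sde} is a continuous adapted $\PP$-valued process $X$,
on a filtered probability space carrying a standard Brownian motion $W$ in $E$, with the following
property. The process $K=X_0+\int_0^\cdot S(X)\,dW-X$ has locally bounded variation, and its Lebesgue
decomposition $dK_t=u_t\,dt+dK^{\rm s}_t$ satisfies, almost surely,
\begin{equation}\label{e:sol}
u_t\in M_t(X_t)\ \text{ for a.e. }t,\qquad
(\forall p\in\PP)\quad\scal{X_t-p}{dK_t^{\rm s}}\ge0\ \text{ as a measure}.
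\end{equation}
This is a multivalued equation of the type studied by C\'epa \cite{Cepa}. For $M_t=N_\PP$ it is the
equation of the normally reflected diffusion in $\PP$. That equation has a unique strong solution for
bounded Lipschitz coefficients, also with an additional bounded Lipschitz drift \cite{Tanaka}.

\begin{lemma}\label{l:uniq}
Suppose that $S$ is Lipschitz and that, for some $\kappa\ge0$, every $M_t+\kappa\Id$ is monotone. Then
the law of a solution of \eqref{e:sde} is determined by the law of $X_0$.
\end{lemma}
\begin{proof}
By \eqref{e:sol}, the density of $dK^{\rm s}$ with respect to its variation lies in $N_\PP(X_t)$. Hence
two solutions satisfy $\scal{X-X'}{dK-dK'}\ge-\kappa\|X-X'\|^2dt$. It\^o's formula and Gronwall's lemma
give pathwise uniqueness. Uniqueness in law follows by the Yamada--Watanabe argument \cite{Kurtz}.
\end{proof}

\section{Main results}\label{s:main}
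We study the iteration of \cite{RVV} with constant inertia and relaxation.

\begin{algorithm}\label{alg}
Let $\gamma_n\in\left]0,\bar\gamma\right]$ and $\sigma_n>0$ be deterministic. Let $(\xi_n)_{n\in\NN}$ be
independent, jointly measurable random maps from $\HH$ to $\HH$, independent of $(x_{-1},x_0)$. Suppose
that, for all $n\in\NN$ and $w,w'\in\HH$,
\[
\E\xi_n(w)=0,\qquad\E\|\xi_n(w)\|^4\le C_0,\qquad\E\|\xi_n(w)-\xi_n(w')\|^2\le\ell^2\|w-w'\|^2,
\]
and that the covariance $\Sigma(w)$ of $\xi_n(w)$ does not depend on $n$. Iterate
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad\left\lfloor\begin{array}{l}
w_n=x_n+\alpha(x_n-x_{n-1})\\
z_n=w_n-\gamma_n\big(Bw_n+\sigma_n\xi_n(w_n)\big)\\
x_{n+1}=x_n+\lambda(J_{\gamma_nA}z_n-x_n).
\end{array}\right.
\end{equation}
The \emph{clock} of the run is $t_n=\sum_{k=1}^ns_k^2$, where $s_k=c\gamma_k\sigma_k$. When
$t_n\to+\infty$ we set $n(t)=\max\{n\mid t_n\le t\}$.
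\end{algorithm}

An average of $b_n$ independent samples corresponds to $\sigma_n^2=1/b_n$. Additive noise is the case
$\ell=0$. We shall consider sequences of runs, indexed by $j$, which share the problem and
$\alpha,\lambda,\bar\gamma,C_0,\ell,\Sigma$. The tails of a single run are an example. We often omit the
index $j$.

\begin{assumption}\label{ass}
The set $\PP$ is finite-dimensional, $B$ is demiregular at every point of $\PP$, and one of the following holds.
\begin{itemize}
\item[(a)] The steps $\gamma_n$ are bounded below by a positive constant, common to all runs.
\item[(b)] $A=\partial f$ for some $f\in\Gamma_0(\HH)$, and $(\gamma_n)_{n\in\NN}$ is nonincreasing in each run.
\end{itemize}
\end{assumption}

Case (a) is the setting of \cite{RVV}. Case (b) allows vanishing steps and a single sample per iteration. Define
\[
S(x)=\big(\Pi\Sigma(x)|_E\big)^{1/2},\qquad
\theta(x)=\tr\big((\Id-\Pi)\Sigma(x)\big)+\varrho_0\tr\Sigma(x).
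\]
The function $\theta$ is bounded and Lipschitz. So is $S$. Indeed, $S(x)$ is the modulus of the operator
$E\to L^2\colon e\mapsto\scal{\xi_0(x)}e$, and taking the modulus is $\sqrt2$-Lipschitz for the
Hilbert--Schmidt norm \cite{AY}.

\begin{theorem}\label{t:main}
Consider a sequence of runs of Algorithm~\ref{alg} which satisfies Assumption~\ref{ass} and
\begin{equation}\label{e:small}
(\forall j)\ \sum_n\gamma_{j,n}^2\sigma_{j,n}^2=+\infty,\qquad
\lim_{j\to\infty}\sup_n\gamma_{j,n}\sigma_{j,n}^2=0 .
\end{equation}
Then there exist a subsequence, a constant $\kappa\ge0$ which is zero if $\ell=0$, and deterministic
operators $(M_t)_{t\ge0}$ on $E$, none of which depend on the initial points, such that the following hold.
\begin{enumerate}
\item\label{m1} $M_t+\kappa\Id$ is maximally monotone and $\ri\PP\subset\dom M_t\subset\PP$.
\item\label{m2} $2\scal u{p-x}\le\theta(x)$ for all $(x,u)\in\gra M_t$ and $p\in\PP$.
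\item\label{m3} Suppose that $(x_{j,-1},x_{j,0})$ converges in law to $(X_0,X_0)$, where $X_0\in\PP$ a.s.
Then, along the subsequence, $t\mapsto x_{j,n_j(t)}$ converges in law in the Skorokhod space
$D(\left[0,+\infty\right[;\HH)$ to the solution of \eqref{e:sde} started at $X_0$, which is unique in law.
\item\label{m4} If, within each run, $\gamma_n$, $\sigma_n$ and the law of $\xi_n$ do not depend on $n$,
then $M_t$ does not depend on $t$.
\end{enumerate}
\end{theorem}

To prepare the proof, set $\zz_n=(z_n,x_n)$, and let $\TT_n$ be the map of Lemma~\ref{l:lift} with
$(\gamma',\gamma)=(\gamma_{n-1},\gamma_n)$. Then \eqref{e:alg} becomes the Markov chain
\begin{equation}\label{e:chain}
\zz_n=\TT_n\zz_{n-1}+s_n\zeta_n,\qquad\zeta_n=-c^{-1}(\xi_n(w_n),0)\qquad(n\ge1).
\end{equation}
Here $\Pi\zeta_n=-\Pi\xi_n(w_n)$ and $|\zeta_n|^2=(1+\varrho)\|\xi_n(w_n)\|^2$. The point $w_n$ is a
function of $\zz_{n-1}$, Lipschitz uniformly in $n$ and $j$, and equal to $q$ when $\zz_{n-1}=q\in\PP$. The
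chain can be started at any index from any state. Let $(\FF_n)$ be its natural filtration, and set
\[
F_k=\zz_{k-1}-\TT_k\zz_{k-1},\qquad D_k(p)=|\zz_{k-1}-p|^2-|\TT_k\zz_{k-1}-p|^2\ge0\quad(p\in\PP).
\]
Then
\[
\Pi\zz_n=\Pi\zz_0+N_n-K_n,\qquad N_n=\sum_{k=1}^ns_k\Pi\zeta_k,\qquad K_n=\sum_{k=1}^n\Pi F_k .
\]
Below, $C$ denotes constants which do not depend on the run or on the indices.

\begin{lemma}\label{l:est}
Let $l\le n$ and $h=t_n-t_l$.
\begin{enumerate}
\item\label{e1} For $p\in\PP$,
$\E\big[\max_{l\le k\le n}|\zz_k-p|^4+(\sum_{k=l+1}^nD_k(p))^2\,\big|\,\FF_l\big]\le C(|\zz_l-p|^2+h)^2$.
\item\label{e2} For $q\in\ri\PP$, $2\rho(q)\|\Pi F_k\|\le D_k(q)$.
\item\label{e3} There is $\kappa\ge0$, zero if $\ell=0$, such that two chains started at index $l$ from
deterministic states and driven by the same noise satisfy
$\E|\zz_n-\zz_n'|^2\le e^{2\kappa h}|\zz_l-\zz_l'|^2$.
\end{enumerate}
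\end{lemma}
\begin{proof}
(\ref{e1}): For $l\le k\le n$,
\begin{equation}\label{e:fejer}
|\zz_k-p|^2+\sum_{i=l+1}^kD_i(p)=|\zz_l-p|^2
+\sum_{i=l+1}^k\big(2s_i\scal{\TT_i\zz_{i-1}-p}{\zeta_i}+s_i^2|\zeta_i|^2\big).
\end{equation}
Condition on $\FF_l$. Taking expectations gives $\E|\zz_k-p|^2\le|\zz_l-p|^2+Ch$. The martingale in
\eqref{e:fejer} therefore has second moment at most $Ch(|\zz_l-p|^2+h)$. By Minkowski's inequality,
$\sum s_i^2|\zeta_i|^2$ has $L^2$ norm at most $Ch$. We conclude with Doob's inequality.

(\ref{e2}): For $e\in E$ with $\|e\|\le\rho(q)$ we have $0\le D_k(q+e)=D_k(q)-2\scal{\Pi F_k}e$.

(\ref{e3}): The map $\TT_k$ is nonexpansive and $\zeta_k-\zeta_k'$ is conditionally centered. Each step
thus multiplies the mean square distance by at most $1+C\ell^2s_k^2$.
\end{proof}

\begin{lemma}\label{l:col}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item\label{c1} For all $R,\delta>0$ there is $\omega>0$ such that $|\zz|^2-|\TT_n\zz|^2\ge\omega\gamma_n$
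whenever $|\zz|\le R$ and $d_\PP(\zz)\ge\delta$.
\item\label{c2} Assume \eqref{e:small}, let the initial states $\zz_{j,0}$ be deterministic and bounded,
and set $\ZZ^j(t)=\zz_{j,n_j(t)}$. Then $\sup_{1\le t\le T}d_\PP(\ZZ^j(t))\to0$ in probability for every
$T\ge1$. If $d_\PP(\zz_{j,0})\to0$, the same holds on $[0,T]$ and, for every $\varepsilon>0$,
\[
\lim_{h\to0}\limsup_{j}\mathsf P\Big(\sup_{s,t\le T,\ |s-t|\le h}|\ZZ^j(s)-\ZZ^j(t)|>\varepsilon\Big)=0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(\ref{c1}): Otherwise \eqref{e:diss} yields a bounded sequence of states, at distance at least $\delta$
from $\PP$, along which $a$, $d$, $Bw$ and $\scal pa/\gamma$ tend to zero. Passing to a subsequence,
$p\rightharpoonup\bar p$, and hence $w\rightharpoonup\bar p$. The graph of a maximally monotone operator
is sequentially weak-strong closed, so $B\bar p=0$. In case (a), $a/\gamma'\in Ap$ tends to zero, so
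$0\in A\bar p$. In case (b), $0$ minimizes $f$ and $\scal pa\ge\gamma'(f(p)-f(0))\ge\gamma(f(p)-f(0))$.
Thus $\bar p$ minimizes $f$, and again $0\in A\bar p$. Hence $\bar p\in\PP$, and demiregularity gives
$w\to\bar p$. The states then converge to $\bar p$, a contradiction.

(\ref{c2}): Note that $\sup_ns_{j,n}\to0$. Fix $0<h<1$ and $\delta=\sqrt h$. By (\ref{c1}), the time
that $\ZZ^j$ spends during $[0,T+1]$ in the set $\{|\zz|\le R,\ d_\PP(\zz)\ge\delta\}$ is at most
\[
c^2\omega^{-1}\Big(\sup_n\gamma_n\sigma_n^2\Big)\sum_{k\le n(T+1)+1}D_k(0).
\]
By Lemma~\ref{l:est}(\ref{e1}), this tends to zero in $L^1$, and $\sup_{t\le T+1}|\ZZ^j(t)|$ is bounded
in $L^4$. Let $\tau_i$ be the first index $k\ge n(ih)$ with $d_\PP(\zz_k)<\delta$. It follows that, with
probability tending to one, $\tau_i\le n((i+1)h)$ for all integers $0\le i\le T/h$.

Let $p_i$ be the projection of $\zz_{\tau_i}$ onto $\PP$. Conditioning on $\FF_{\tau_i}$ and using
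Lemma~\ref{l:est}(\ref{e1}), we get for large $j$
\[
\mathsf P\Big(\tau_i\le n((i+1)h),\ \max_{\tau_i\le k\le n((i+3)h)}|\zz_k-p_i|>\varepsilon\Big)
\le Ch^2/\varepsilon^4 .
\]
So, outside an event of probability $C(T+1)h/\varepsilon^4+o(1)$, the path stays within $\varepsilon$ of
$p_i$ on $[(i+1)h,(i+3)h]$ for every such $i$. If $d_\PP(\zz_{j,0})\to0$, then $\tau_0=0$ for large $j$,
and the path also stays within $\varepsilon$ of $p_0$ on $[0,3h]$. Letting $h\to0$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We read the drift from the mean displacement of the chain over short intervals of the clock, and
identify the limit by Minty's monotonicity argument.

\emph{Step 1: mean displacements.} For dyadic $0\le s<t$, let $\Phi^j_{s,t}(\zz)$ be the expectation of
$\Pi\zz_{n(t)}$ for the $j$-th chain started from $\zz$ at index $n(s)$. By Lemma~\ref{l:est}, these maps
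are bounded at $0$ and Lipschitz with constant $e^{\kappa(t-s)}+o(1)$. By the Arzel\`a--Ascoli theorem we
pass to a subsequence along which, for all dyadic $s<t$, $\Phi^j_{s,t}\to\Phi_{s,t}$ locally uniformly on
$\PP$. For $h=2^{-i}$, $t\in\left[kh,(k+1)h\right[$ and $q\in\PP$, set
\[
m_h(t,q)=\frac{q-\Phi_{kh,(k+1)h}(q)}h .
\]
With $\kappa_h=(e^{\kappa h}-1)/h$, the Lipschitz bound gives
\begin{equation}\label{e:mon}
(\forall p,q\in\PP)\quad\scal{m_h(t,p)-m_h(t,q)}{p-q}\ge-\kappa_h\|p-q\|^2 .
\end{equation}

\emph{Step 2: bounds in the relative interior.} Start the chain from $q\in\ri\PP$ at index $n(kh)$, and let
$\Delta N$ and $\Delta K$ be the increments of $N$ and $K$ up to index $n((k+1)h)$. Then
$h\,m_h(kh,q)=\lim_j\E\Delta K$. For large $j$, Lemma~\ref{l:est} gives
\begin{equation}\label{e:dK}
\E\|\Delta K\|^2\le Ch^2/\rho(q)^2,\qquad\text{and hence}\qquad\|m_h(t,q)\|\le C/\rho(q).
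\end{equation}
Let $p\in\PP$. Since $\Pi$ is nonexpansive and fixes $p$, \eqref{e:fejer} yields
\[
\E\|q-p+\Delta N-\Delta K\|^2\le\|q-p\|^2+\E\sum s_i^2|\zeta_i|^2,
\]
where the sum runs over the block. By \eqref{e:dK} and the Cauchy--Schwarz inequality,
\[
\E\|\Delta N-\Delta K\|^2\ge\E\sum s_i^2\|\Pi\zeta_i\|^2-Ch^{3/2}/\rho(q).
\]
Let $\theta_\varrho$ be defined as $\theta$, with $\varrho$ in place of $\varrho_0$. The conditional
expectation of $|\zeta_i|^2-\|\Pi\zeta_i\|^2$ is $\theta_\varrho(w_i)$, and $\E\|w_i-q\|\le C\sqrt h$.
Expanding the square and letting $j\to\infty$, we obtain
\begin{equation}\label{e:bar}
2\scal{m_h(t,q)}{p-q}\le\theta_\varrho(q)+C\sqrt h/\rho(q).
\end{equation}

\emph{Step 3: the drift.} Fix any countable dense set $Q\subset\ri\PP$. By \eqref{e:dK}, there is a
sequence $h\to0$ along which, for every $q\in Q$, $m_h(\cdot,q)$ converges weak$^*$ in
$L^\infty(\left[0,+\infty\right[;E)$ to some $m(\cdot,q)$. By \eqref{e:mon}--\eqref{e:bar}, for almost
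every $t$ the map $m(t,\cdot)+\kappa\Id$ is monotone on $Q$ and
\begin{equation}\label{e:m}
(\forall q\in Q)(\forall p\in\PP)\quad\|m(t,q)\|\le C/\rho(q),\qquad2\scal{m(t,q)}{p-q}\le\theta(q).
\end{equation}
When $c=1$ we have let $\varrho\downarrow0$ in the last inequality, which is legitimate because $m_h$ does
not depend on $\varrho$. After a modification on a null set, these properties hold for all $t$. Define
\begin{equation}\label{e:M}
u\in M_tx\iff x\in\PP\ \text{ and }\ (\forall q\in Q)\ \ \scal{u-m(t,q)}{x-q}+\kappa\|x-q\|^2\ge0 .
\end{equation}
Lemma~\ref{l:ext}, applied to $m(t,\cdot)+\kappa\Id$, gives (\ref{m1}). Extend $m(t,\cdot)$ to $\ri\PP$ as
in its proof. Then \eqref{e:m} and the inequality in \eqref{e:M} persist. For $u\in M_tx$, $p\in\ri\PP$,
$0<s<1$ and $q=x+s(p-x)$, they give
\[
\scal u{p-x}\le\scal{m(t,q)}{p-x}+\kappa s\|p-x\|^2\le\frac{\theta(q)}{2(1-s)}+\kappa s\|p-x\|^2 .
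\]
Letting $s\to0$ proves (\ref{m2}) for $p\in\ri\PP$, and then for all $p\in\PP$ by density.

\emph{Step 4: limit points of the processes.} In (\ref{m3}), $\zz_{j,0}$ converges in law to $X_0$. By
conditioning and Skorokhod's representation theorem, it suffices to treat deterministic states
$\zz_{j,0}\to\bar x\in\PP$. By Lemma~\ref{l:col}(\ref{c2}), the $E$-valued processes $\Pi\ZZ^j$ are tight,
with continuous $\PP$-valued limits. Moreover, $\ZZ^j(t)$, $x_{n(t)}$ and $w_{n(t)+1}$ differ from
$\Pi\ZZ^j(t)$ by at most $Cd_\PP(\ZZ^j(t))$, which tends to zero in probability locally uniformly in $t$.
Burkholder's inequality gives $\E\max_{l\le k\le n}\|N_k-N_l\|^4\le C(t_n-t_l)^2$. So the processes
$N_{n(\cdot)}$ are also tight with continuous limits.

Let $(X,N)$ be a limit in law of $(\Pi\ZZ^j,N_{n(\cdot)})$, and let $(\GG_t)$ be its natural filtration.
Both $N_n$ and $N_n\otimes N_n-\sum_{k\le n}s_k^2S(w_k)^2$ are martingales, and they are uniformly
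integrable on bounded intervals of the clock by the $L^4$ bounds. Hence $N$ is a continuous
$(\GG_t)$-martingale with bracket $\int_0^tS(X_r)^2dr$. On an extension of the probability space we can
write $N=\int_0^\cdot S(X)\,dW$.

Set $K=\bar x+N-X$. By Lemma~\ref{l:est}(\ref{e1})--(\ref{e2}) with $p=q=0$, and lower semicontinuity,
its variation $V_t$ on $[0,t]$ satisfies $\E V_t^2<+\infty$. For dyadic $s<t$ we have
$\E[\Pi\ZZ^j(t)\mid\FF_{n(s)}]=\Phi^j_{s,t}(\ZZ^j(s))$. We test this against bounded continuous
functionals of the path up to time $s$. The maps $\Phi^j_{s,t}$ are equi-Lipschitz and
$d_\PP(\ZZ^j(s))\to0$, so in the limit $\E[X_t\mid\GG_s]=\Phi_{s,t}(X_s)$. Therefore, with
$\Delta_kK=K_{(k+1)h}-K_{kh}$,
\begin{equation}\label{e:cond}
\E[\Delta_kK\mid\GG_{kh}]=h\,m_h(kh,X_{kh}).
\end{equation}

\emph{Step 5: identification.} Fix $q\in Q$ and dyadic $s<t$. For small $h$, \eqref{e:mon} and
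\eqref{e:cond} give
\[
\sum_{s\le kh<t}\Big(\scal{X_{kh}-q}{\E[\Delta_kK\mid\GG_{kh}]-h\,m_h(kh,q)}
+\kappa_hh\|X_{kh}-q\|^2\Big)\ge0 .
\]
On the event $\{\sup_{r\le t}\|X_r-q\|\le R\}$, replacing each conditional expectation by $\Delta_kK$
changes this sum by
\[
\sum_{s\le kh<t}1_{\{\|X_{kh}-q\|\le R\}}\scal{X_{kh}-q}{\Delta_kK-\E[\Delta_kK\mid\GG_{kh}]} .
\]
This is a sum of martingale differences. Its second moment is at most
$R^2\,\E[V_t\max_{kh<t}\|\Delta_kK\|]$, which tends to zero by continuity of $K$ and dominated
convergence. Let $h\to0$ along the sequence of Step~3, and then let $R\to+\infty$. Since $X$ is continuous
and $m_h(\cdot,q)$ converges weak$^*$, we get almost surely
\[
\int_s^t\scal{X_r-q}{dK_r-m(r,q)\,dr}+\kappa\int_s^t\|X_r-q\|^2dr\ge0 .
\]
There are countably many triples $(q,s,t)$. So, almost surely, the integrand is a nonnegative measure
for every $q\in Q$. By \eqref{e:M}, its absolutely continuous part gives the first condition in
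\eqref{e:sol}. Its singular part gives the second, by density of $Q$. Thus every limit point solves
\eqref{e:sde}, and (\ref{m3}) follows from Lemma~\ref{l:uniq}.

\emph{Step 6: homogeneous runs.} In the setting of (\ref{m4}), the chain is time-homogeneous, and
$n(t)-n(s)$ differs from $n(t-s)$ by at most one. By Lemma~\ref{l:col}(\ref{c2}) and the $L^4$ bound, the
expectation of a single increment tends to zero. Hence $\Phi_{s,t}=\Phi_{0,t-s}$, and $m_h$, $m$ and $M_t$
do not depend on $t$.
\end{proof}

The following criterion will be used to compute the drift.

\begin{lemma}\label{l:ident}
In the proof of Theorem~\ref{t:main}, let $q\in Q$ and $v\in E$. Suppose that for every $\varepsilon>0$
there is $\delta>0$ with the following property. For large $j$, the chain started from $q$ at any index
$l$ satisfies $\|\Pi F_k-s_k^2v\|\le\varepsilon s_k^2$ whenever $k\ge l+2$ and $|\zz_{k-1}-q|\le\delta$.
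Then $m(t,q)=v$ for almost every $t$.
\end{lemma}
\begin{proof}
In Step~2, the chain leaves the ball of radius $\delta$ about $q$ during the block with probability at most
$Ch^2/\delta^4$. By \eqref{e:dK} and the Cauchy--Schwarz inequality, this event contributes $O(h^2)$ to
$\E\|\Delta K-hv\|$. Its complement contributes at most $\varepsilon h+o(1)$ as $j\to\infty$, since
$F_{l+1}=0$. Hence $\|m_h(t,q)-v\|\le\varepsilon+O(h)$.
\end{proof}

We turn to the converse of Theorem~\ref{t:main}. Let $P$ be a closed convex set with nonempty interior
in a Euclidean space $E$. For $\theta'\ge0$, denote by $\mathcal M(P,\theta')$ the set of maximally
monotone operators $M$ on $E$ such that $\operatorname{int}P\subset\dom M\subset P$ and
$2\scal u{p-x}\le\theta'$ for all $(x,u)\in\gra M$ and $p\in P$. For the classical method with constant
parameters and i.i.d.\ additive noise, Theorem~\ref{t:main} says that every limiting drift belongs to
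$\mathcal M(\PP,\theta)$, where $\theta$ is the variance orthogonal to $\PP$.

\begin{theorem}\label{t:conv}
Let $0\le\theta'<\theta$, and let $S$ be a positive semidefinite operator on $E$. On $\HH=E\oplus\RR$, take
$A=0$, $\alpha=0$, $\lambda=\gamma_n=1$ and $\xi_n=(S\xi_n',\sqrt\theta\,\xi_n'')$, where the $\xi_n'$ are
standard Gaussian vectors, the $\xi_n''$ are uniform signs, and all are independent. There exist
$\beta>1/2$ and a $\beta$-cocoercive operator $B$ with $\zer B=P\times\{0\}$ which has the following
property. For every $M\in\mathcal M(P,\theta')$ there are constant noise levels $\sigma_j\to0$ for which
the runs converge, as in Theorem~\ref{t:main}\textup{(\ref{m3})}, to the solution of
\[
dX_t+M(X_t)\,dt\ni S\,dW_t .
\]
\end{theorem}
\begin{proof}
The set $\mathcal M(P,\theta')$ contains $N_P$, and the resolvents of its elements form a separable space
for locally uniform convergence. Choose a sequence $(M^i)_{i\ge1}$ in it such that each of these
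resolvents is the limit of a subsequence of $(J_{M^i})$. Choose $r\in\left]0,1\right[$ so small that
\[
\beta=1-\frac{\theta'(1+r^2)}{2\theta(1-r)^2}>\frac12 ,
\]
and set $h_i=r^{2i}$. Define $B=0$ on $P\times\{0\}$, and
\[
B(x,y)=(x-J_{h_iM^i}x,\;y)\qquad\text{if }x\in E\text{ and }y^2=\theta h_i .
\]
At a point of the second kind, write $h=h_i$, $p=J_{hM^i}x\in P$ and $x-p=hu$, so that $u\in M^ip$. On
$P\times\{0\}$, write $h=0$, $p=x$ and $u=0$. For two such points $z$ and $z'$,
\[
\scal{Bz-Bz'}{z-z'}=\|Bz-Bz'\|^2+\scal{hu-h'u'}{p-p'} .
\]
If $h=h'$, the last term is nonnegative. Otherwise we may assume $h'\le r^2h$. The last term is then at least
\[
-\frac{\theta'}2(h+h')\ge-(1-\beta)\,\theta\,(\sqrt h-\sqrt{h'})^2\ge-(1-\beta)\|Bz-Bz'\|^2 .
\]
So $\Id-2\beta B$ is nonexpansive where it is defined. By Kirszbraun's theorem, $B$ extends to a
$\beta$-cocoercive operator on $\HH$.

The set $\zer B$ is convex, contains $P\times\{0\}$, and misses every hyperplane $y=\pm\sqrt{\theta h_i}$.
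It therefore lies in $E\times\{0\}$. If $B(x,0)=0$, continuity gives $J_{h_iM^i}x\to x$, so $x\in P$. Thus
$\zer B=P\times\{0\}$.

Given $M$, choose $i_j\to\infty$ with $J_{M^{i_j}}\to J_M$, and set $\sigma_j^2=h_{i_j}$. Take $Q$ among the
points of $\operatorname{int}P$ at which $M$ is single-valued. Almost every point has this property
\cite[Chapter~12]{RW}. Here $c=1$, $s_k=\sigma_j$ and $z_k=z_{k-1}-Bz_{k-1}-\sigma_j\xi_k$. For the chain
started from $q\in Q$ at index $l$, the last coordinate of $z_k$ is therefore $\pm\sqrt\theta\,\sigma_j$
for all $k>l$. Hence, for $k\ge l+2$,
\[
\Pi F_k=s_k^2u,\qquad u\in M^{i_j}p,\qquad p=J_{\sigma_j^2M^{i_j}}(\Pi z_{k-1}).
\]
The barrier inequality bounds $M^i$ near $q$, uniformly in $i$. So if $j\to\infty$ and
$\Pi z_{k-1}\to q$, then $p\to q$ and $u$ stays bounded. Since $J_{M^{i_j}}(p+u)=p$, every cluster point
$v$ of $u$ satisfies $J_M(q+v)=q$, that is, $v=Mq$. Lemma~\ref{l:ident} now gives $m(t,q)=Mq$. As
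$\kappa=0$, \eqref{e:M} shows that $\gra M\subset\gra M_t$ for almost every $t$, and equality follows by
maximality. Every subsequential limit is thus the same, so the whole sequence converges.
\end{proof}

In particular, the subsequence in Theorem~\ref{t:main} cannot be avoided, the drift need not be a
subdifferential, and the constant in \eqref{e:barrier0} is sharp for the classical method. We now draw
consequences for a single run.

\begin{theorem}\label{t:dich}
Consider one run of Algorithm~\ref{alg}, with deterministic initial points, under Assumption~\ref{ass}.
Suppose that $\PP$ is bounded, $\sum\gamma_n=+\infty$ and $\gamma_n\sigma_n^2\to0$.
\begin{enumerate}
\item\label{d1} If $\sum\gamma_n^2\sigma_n^2<+\infty$, then $(x_n)$ converges strongly a.s.\ to a
$\PP$-valued random variable.
\item\label{d2} If $\sum\gamma_n^2\sigma_n^2=+\infty$, then $d_\PP(x_n)\to0$ in probability. If in addition
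$S(x)$ is invertible for every $x\in\PP$, then almost surely every point of $\PP$ is a strong cluster
point of $(x_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(\ref{d1}): We have $\E[|\zz_n-p|^2\mid\FF_{n-1}]\le|\zz_{n-1}-p|^2-D_n(p)+Cs_n^2$. By the
Robbins--Siegmund theorem \cite{RS}, almost surely $\sum D_n(0)<+\infty$ and $|\zz_n-p|$ converges for
all $p$ in a countable dense subset of $\PP$, hence for all $p\in\PP$. Lemma~\ref{l:col}(\ref{c1}) and
$\sum\gamma_n=+\infty$ give $\liminf d_\PP(\zz_n)=0$. As $\PP$ is compact, $(\zz_n)$ has a cluster point
in $\PP$, and it converges to that point.

(\ref{d2}): We first show that $(|\zz_n|)$ is bounded in probability. Let $R=1+\max_{p\in\PP}\|p\|$. By
Lemma~\ref{l:col}(\ref{c1}), $|\TT_n\zz|\le|\zz|-\omega\gamma_n/(2R)$ when $|\zz|=R$. Comparing $\zz$ with
$R\zz/|\zz|$ extends this inequality to $|\zz|\ge R$. Set $\psi(\zz)=(1+|\zz|^2)^{1/2}$. By concavity of
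the square root,
\[
\psi(\zz_n)\le\psi(\TT_n\zz_{n-1})+e_n+C_1s_n^2,
\]
where $(e_n)$ are martingale differences with $\E e_n^2\le Cs_n^2$. We always have
$\psi(\TT_n\zz)\le\psi(\zz)$. Since $s_n^2/\gamma_n\to0$, there is $n_0$ such that
$\psi(\TT_n\zz)\le\psi(\zz)-(C_1+1)s_n^2$ for $n>n_0$ and $|\zz|\ge R$. Summing from the last index in
$[n_0,n]$ at which $|\zz_l|<R$, or from $n_0$ if there is none, we obtain
\[
\psi(\zz_n)\le\psi(\zz_{n_0})+C+\max_{n_0\le l\le n}\sum_{k=l+1}^n(e_k-s_k^2).
\]
Let $r>0$, and group the indices $l$ according to $(2^i-1)r\le t_n-t_l<(2^{i+1}-1)r$. By Doob's
inequality, the maximum exceeds $r$ with probability at most $\sum_{i\ge0}C2^{i+1}r/(2^ir)^2\le C/r$. This
proves the claim.

The tails of the run satisfy \eqref{e:small}. Given $n_j\to\infty$, choose $l_j$ with
$t_{n_j}-t_{l_j}\to2$. Apply Lemma~\ref{l:col}(\ref{c2}) to the tails starting at $l_j$, conditionally on
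$\zz_{l_j}$. This shows that $d_\PP(\zz_n)\to0$ in probability. Hence $d_\PP(x_n)\to0$ and
$x_n-x_{n-1}\to0$ in probability. Since $\PP$ is compact, Theorem~\ref{t:main}(\ref{m3}) applies along a
subsequence of any sequence of tails.

Suppose now that $S$ is invertible on $\PP$, so that $S^2\ge\chi\Id$ there for some $\chi>0$. Fix $q\in\PP$
and $r>0$. Let $X$ be any limit of tails, let $Y=\|X-q\|^2$, and let $\tau=\inf\{t\mid Y_t\le r^2\}$. By
It\^o's formula, \eqref{e:sol} and Theorem~\ref{t:main}(\ref{m2}),
\[
dY_t\le2\scal{X_t-q}{S(X_t)\,dW_t}+C_2\,dt,
\]
and $d\langle Y\rangle_t\ge4\chi r^2dt$ before $\tau$. Choose $b>0$ with $2b^2\chi r^2-bC_2\ge1$. Then
$e^{-bY_{t\wedge\tau}}-\int_0^{t\wedge\tau}e^{-bY_s}ds$ is a submartingale. Hence
$\E\tau\le T_0=\exp(b(\diam\PP)^2)$, and this bound does not depend on the limit $X$. By the portmanteau
theorem and Markov's inequality, for every $T>0$,
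\[
\liminf_{l\to\infty}\mathsf P\big(\exists n\ge l\colon\|x_n-q\|<2r\big)\ge1-T_0/T .
\]
These events decrease with $l$, so each has probability one. It remains to let $q$ run through a
countable dense subset of $\PP$, and $r$ through a sequence tending to zero.
\end{proof}

\begin{remark}
We compare these results with earlier work.
\begin{enumerate}
\item Theorem~\ref{t:dich}(\ref{d1}) follows the quasi-Fej\'er argument of \cite{CP,RVV} and is included to
complete the dichotomy. Lemma~\ref{l:lift} allows constant inertia, whereas \cite{RVV} assumes summable
inertia and bounded increments.
\item The closest results to Theorem~\ref{t:main} are \cite{Katz,LWA,SSP,WMW}. They allow nonconvex losses
and curved manifolds, and they give a formula for the drift, under the smoothness and nondegeneracy
assumptions recalled in the introduction. The differential inclusion limit in \cite{BHS} concerns the
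shorter clock $\sum\gamma_n$, on which solutions do not move.
\item Reflected diffusions arise classically by penalizing the distance to a convex set \cite{Men}; see
also \cite{Dar}. Stochastic inclusions with a prescribed monotone drift are studied in \cite{Cepa,GPS}.
Here the drift is an outcome of the limit. Its monotonicity is reminiscent of Pr\'ekopa's theorem on
marginals of log-concave measures \cite{Pre}, and \eqref{e:barrier0} has the form of the inequality
satisfied by gradients of self-concordant barriers \cite{NN}.
\item We do not treat infinite-dimensional solution sets. Theorem~\ref{t:conv} concerns additive noise and
leaves open the endpoint $\theta'=\theta$.
\end{enumerate}
\end{remark}

\section{Applications to polyhedral inclusions and primal-dual splitting}\label{s:app}
In this section $\HH$ is finite-dimensional. An operator is \emph{polyhedral} if its graph is a finite
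union of polyhedra, and a convex function is polyhedral if its epigraph is a polyhedron. For such data
the noise induces no drift, and the limit depends on $A$ and $B$ only through $\PP$.

\begin{theorem}\label{t:poly}
Suppose that Assumption~\ref{ass} holds, with $A$ polyhedral in case \textup{(a)} and $f$ polyhedral in
case \textup{(b)}. Suppose also that $B$ is polyhedral, or that $B=\Lambda^*G\Lambda$ with $\Lambda$ linear
and $G$ strictly monotone.
\begin{enumerate}
\item\label{p1} In Theorem~\ref{t:main}\textup{(\ref{m3})}, the whole sequence converges, and its limit is
the normally reflected diffusion $dX_t+N_\PP(X_t)\,dt\ni S(X_t)\,dW_t$.
\item\label{p2} Under all the hypotheses of Theorem~\ref{t:dich}\textup{(\ref{d2})}, this diffusion has a
unique invariant law $\pi$, and $x_n$ converges in law to $\pi$ from any initial points. If $S$ is a
constant multiple of the identity on $\PP$, then $\pi$ is the uniform distribution on $\PP$.
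\end{enumerate}
\end{theorem}
\begin{proof}
(\ref{p1}): Fix $q\in\ri\PP$. A vector $u$ such that $\scal u{q-p}\ge0$ for all $p\in\PP$ satisfies
$\Pi u=0$. Consider a polyhedral monotone operator whose graph contains $\PP\times\{0\}$, and a point
$(x,u)$ of its graph. If $(x,u)$ is close enough to $(q,0)$, the two points lie in a common polyhedron of
the graph. Then $(q+s(x-q),su)$ is in the graph for $0<s\le1$, and monotonicity gives
$\scal u{q+s(x-q)-p}\ge0$ for $p\in\PP$. Letting $s\to0$, we get $\Pi u=0$.

Use the notation of Lemma~\ref{l:lift}, for a state near $q$. The preceding argument gives $\Pi Bw=0$ if
$B$ is polyhedral. In case (a) it also gives $\Pi a=0$, because $a/\gamma'\in Ap$ is small. In case (b),
$\partial f(p)\subset\partial f(q)$ for $p$ near $q$, and $\Pi\,\partial f(q)=\{0\}$ by monotonicity, so
again $\Pi a=0$. Finally, if $B=\Lambda^*G\Lambda$ before the normalization of Section~\ref{s:pre}, the
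constancy of $B$ on $\PP$ forces $\Lambda E=\{0\}$. Then $\Pi B=0$, before and after the normalization.

By \eqref{e:y}, $\Pi F_k=0$ whenever $\zz_{k-1}$ lies in a fixed neighborhood of $q$. Lemma~\ref{l:ident}
gives $m=0$, and \eqref{e:M} becomes $M_t=N_\PP$ for almost every $t$, along every subsequence.

(\ref{p2}): We use a coupling by change of measure, as in \cite{Wang}. Let $\pi_t(x,\cdot)$ be the
transition law of the diffusion, let $L_S$ be a Hilbert--Schmidt Lipschitz constant of $S$, and let
$S^2\ge\chi\Id$ on $\PP$. Start the diffusion $X$ at $x$. For $t<1$, let $X'$ solve the reflected equation
from $x'$, with the same Brownian motion and the additional drift $(X_t-X_t')/(1-t)$. The pair exists by
\cite{Tanaka}, applied in $\PP\times\PP$. It\^o's formula and Gronwall's lemma give
\[
\E\|X_t-X_t'\|^2\le e^{L_S^2}(\diam\PP)^2(1-t)^2 .
\]
By Girsanov's theorem, the relative entropy of the law of $X_t'$ with respect to $\pi_t(x',\cdot)$ is at
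most $H=e^{L_S^2}(\diam\PP)^2/(2\chi)$. Letting $t\to1$ and using lower semicontinuity, the same bound holds
for $\pi_1(x,\cdot)$ with respect to $\pi_1(x',\cdot)$. By the Bretagnolle--Huber inequality, these two
laws are at total variation distance at most $1-e^{-H}/2$. Hence there is a unique invariant law $\pi$,
and $\pi_k(x,\cdot)$ is within $(1-e^{-H}/2)^k$ of it for all $x\in\PP$ and $k\in\NN$.

Given $n_j\to\infty$ and $k$, choose $l_j$ with $t_{n_j}-t_{l_j}\to k$. By (\ref{p1}) and the proof of
Theorem~\ref{t:dich}, along a subsequence $x_{n_j}$ converges in law to a mixture of the laws
$\pi_k(x,\cdot)$. Thus every limit law of $(x_n)$ is within $(1-e^{-H}/2)^k$ of $\pi$ for all $k$, and so
equals $\pi$. The last assertion holds because Lebesgue measure is invariant for normally reflected
Brownian motion.
\end{proof}

The two classes of primal-dual methods in \cite[Section~4]{RVV} are forward-backward iterations with
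$\gamma_n=1$ on a product space. Theorems~\ref{t:main} and~\ref{t:dich} therefore apply to them, in the
metric of the preconditioner. We work out a minimization problem. Multivariate systems are obtained by
taking products of spaces.

\begin{example}\label{ex}
Let $f$ and $g$ be proper polyhedral convex functions on Euclidean spaces, and let $L$ be linear. Let
$\varphi$ be convex with an $L_\varphi$-Lipschitz gradient, $L_\varphi>0$. Suppose that $\nabla\varphi$ is
piecewise affine, or that $\varphi$ is a differentiable strictly convex function composed with a linear
map. Suppose that the problem
\[
\underset{x}{\text{minimize}}\quad f(x)+g(Lx)+\varphi(x)
\]
has a nonempty bounded set $\PP_0\times\mathcal D_0$ of primal-dual solutions. Let $E_0$ be the direction
space of $\PP_0$ and $\Pi_0$ the Euclidean projector onto it. This setting includes linear programs, and
least squares or logistic regression with $\ell^1$ or anisotropic total variation penalties.

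Let $\tau,\upsilon>0$ satisfy $\tau\upsilon\|L\|^2<1$, and let $(\xi_n)$ be as in Algorithm~\ref{alg}. Set
\[
\tilde x_n=x_n+\alpha(x_n-x_{n-1}),\quad\tilde v_n=v_n+\alpha(v_n-v_{n-1}),\quad
r_n=\nabla\varphi(\tilde x_n)+\sigma_n\xi_n(\tilde x_n).
\]
The first method assumes $L_\varphi<2(1-\eta)(\tau^{-1}-\upsilon\|L\|^2)$ and computes
\[
p_n=\prox_{\tau f}\big(\tilde x_n-\tau(r_n+L^*\tilde v_n)\big),\qquad
q_n=\prox_{\upsilon g^*}\big(\tilde v_n+\upsilon L(2p_n-\tilde x_n)\big).
\]
The second assumes $f=0$ and $L_\varphi<2(1-\eta)/\tau$, and computes
\[
q_n=\prox_{\upsilon g^*}\big(\tilde v_n+\upsilon L(\tilde x_n-\tau(r_n+L^*\tilde v_n))\big),\qquad
p_n=\tilde x_n-\tau(r_n+L^*q_n).
\]
Both then set $(x_{n+1},v_{n+1})=(1-\lambda)(x_n,v_n)+\lambda(p_n,q_n)$.
\end{example}

\begin{corollary}
In Example~\ref{ex}, suppose that $\sigma_n\to0$, that $\sum\sigma_n^2=+\infty$, and that
$\Pi_0\Sigma(x)|_{E_0}$ is invertible for every $x\in\PP_0$. For both methods and all deterministic initial
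points, $x_n$ converges in law to the invariant law of the normally reflected diffusion in $\PP_0$ with
covariance $\Pi_0\Sigma(\cdot)|_{E_0}$. If this covariance is a constant multiple of the identity, the
limit is the uniform distribution on the set of minimizers.
\end{corollary}
\begin{proof}
Set $A(x,v)=(\partial f(x)+L^*v)\times(\partial g^*(v)-Lx)$ and $B(x,v)=(\nabla\varphi(x),0)$. For the first
and second method respectively, define
\[
U^{-1}=\begin{pmatrix}\tau^{-1}\Id&-L^*\\-L&\upsilon^{-1}\Id\end{pmatrix},\qquad
U^{-1}=\begin{pmatrix}\tau^{-1}\Id&0\\0&\upsilon^{-1}\Id-\tau LL^*\end{pmatrix}.
\]
In both cases $U^{-1}(\tilde x_n-p_n,\tilde v_n-q_n)-(r_n,0)\in A(p_n,q_n)$. So the method is \eqref{e:alg}
for $UA$ and $UB$, with $\gamma_n=1$ and noise $U(\xi_n,0)$. By the Baillon--Haddad theorem, we may take
$\beta=(\tau^{-1}-\upsilon\|L\|^2)/L_\varphi$ and $\beta=1/(\tau L_\varphi)$ respectively. Thus \eqref{e:par}
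holds with $\bar\gamma=1$, and Theorem~\ref{t:poly}(\ref{p1}) applies in the metric of $U^{-1}$, with
$\PP=\PP_0\times\mathcal D_0$.

For two solutions $(x,v)$ and $(x',v')$, monotonicity of $\partial f+\nabla\varphi$ and of $\partial g^*$
gives $\scal{L(x-x')}{v-v'}=0$. Hence, in that metric, the direction spaces of $\PP_0$ and $\mathcal D_0$ are
orthogonal, and on $E_0$ the scalar product is $\tau^{-1}$ times the Euclidean one. The projection of
$U(\xi,0)$ onto $E$ is therefore $(\tau\Pi_0\xi,0)$. It follows that the primal component of the limit is
the normally reflected diffusion in $\PP_0$ with covariance $\tau^2\Pi_0\Sigma(\cdot)|_{E_0}$. The factor
$\tau^2$ only changes the speed. The convergence $d_\PP(\zz_n)\to0$ in the proof of
Theorem~\ref{t:dich}(\ref{d2}) does not use invertibility of $S$. We can thus apply the proof of
Theorem~\ref{t:poly}(\ref{p2}) to the primal component.
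\end{proof}

\end{document}
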